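\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}

\title{Quasi-optimal subdomain deflation for cell-centered finite volume
discretization of the diffusion equation with arbitrary scalar coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deflation of the diagonally scaled cell-centered finite volume
matrix of the diffusion equation with an arbitrary positive scalar
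coefficient. Deflating $k$ eigenvectors raises the smallest eigenvalue to
$\lambda_{k+1}$, and no $k$ vectors do better. We prove that, for
$0<\eps\le1$, the indicator vectors of at most $\lceil(1+\eps)k\rceil$
disjoint sets of cells raise it to at least $c\,\eps^4\lambda_{k+1}$ in two
dimensions, and to at least $c\,\eps^4\lambda_{k+1}/\ln(2k)$ in three. The
constant $c$ is absolute. Nothing is assumed about the contrast, the geometry
of the coefficient, the mesh size or gaps in the spectrum. The sets need not be
connected. They are computed from the first $k+1$ eigenpairs in polynomially
many operations. In three dimensions the logarithm is necessary, even for
two-valued coefficients and even if polynomially many sets in $k$ are allowed.

It is known that, as the contrast tends to infinity on a fixed mesh, the small
eigenvalues are counted by the highly-diffusive islands. Our result gives a
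form of this principle that holds at every contrast and every spectral
threshold, with the above sets in the role of islands. The logarithmic bound
holds for all positive definite, symmetric, diagonally dominant M-matrices.
\end{abstract}

\section{Introduction}

Many preconditioners for the high-contrast diffusion equation rest on one
qualitative picture: the slowly converging components of the error are almost
constant on certain regions, and there is one such component for each region.
Graham and Hagger~\cite{GH} justified this picture for linear finite elements.
Aksoylu and Yeter~\cite{AY} did so for the cell-centered finite volume (FV)
method. They showed that, on a fixed mesh and as the contrast $m$ tends to
infinity, the diagonally scaled matrix has one vanishing eigenvalue for each
isolated highly-diffusive island, and that the solution becomes constant on
each island. Following~\cite{AGKS}, they built a preconditioner on this limit
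and combined it with deflation of the indicator vector of the island.

The picture is asymptotic, and it presupposes that the islands are given. A
long or winding island carries many slow modes. A permeability field whose
values fill many orders of magnitude has no evident islands, and its spectrum
may have no gap. We ask whether the picture is nevertheless correct for every
medium. Can the $k$ smallest eigenvalues always be removed by about $k$
indicator vectors?

Deflation by indicator vectors, known as \emph{subdomain deflation}, goes back
to Nicolaides~\cite{Nic}. Vuik, Segal and Meijerink~\cite{VSM} used vectors
attached to highly permeable layers as substitutes for eigenvectors. The
established analyses bound the deflated spectrum from below by Poincar\'e
constants of the individual subdomains; see Frank and Vuik~\cite{FV}, Pechstein
and Scheichl~\cite{PS} for quasi-monotone coefficients, and Koutis and
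Miller~\cite{KM} and Napov and Notay~\cite{NN} for aggregation. These bounds
certify a given set of subdomains, but they do not compare the best subdomains
with the optimal space, which is spanned by eigenvectors~\cite{XZ}. For general
coefficients, the usual route to robustness has been to give up piecewise
constants in favor of local eigenvectors~\cite{GE,GenEO,YFCH}. Iteration bounds
that exploit clusters in the spectrum are given in~\cite{SCH}.

We answer the above question up to a factor that we determine. Let
$\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the diagonally scaled
matrix. For a family $\cP$ of disjoint sets of cells, not necessarily
connected, let $\lambda(\cP)$ be the smallest nonzero eigenvalue left after
deflation of their indicator vectors. For every positive scalar coefficient,
every $k$ and every $0<\eps\le1$, we construct $\cP$ with
\begin{equation}\label{intro}
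|\cP|\le\lceil(1+\eps)k\rceil,\qquad
\lambda(\cP)\ \ge\ c\,\eps^4\lambda_{k+1}\times
\begin{cases}1,&d=2,\\ 1/\ln(2k),&d=3,\end{cases}
\end{equation}
where $d$ is the dimension and $c>0$ is an absolute constant
(Theorem~\ref{thm:main}). We also construct two-valued coefficients in three
dimensions for which the factor $\ln k$ cannot be avoided
(Theorem~\ref{thm:lower}).

The closest results known to us belong to spectral graph theory. Kwok, Lau,
Lee, Oveis Gharan and Trevisan~\cite{KLLOT} approximate a \emph{single} function
by a step function with $\cO(k)$ values, with squared error of the order of its
energy divided by $\lambda_k$. The steps depend on the function, whereas
\eqref{intro} requires one family of sets to serve all functions at once. Oveis
Gharan and Trevisan~\cite{OT} partition a graph into at most $k$ sets with inner
conductance of order $\lambda_{k+1}/k^2$. Through Cheeger's inequality this
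gives local spectral gaps of order $\lambda_{k+1}^2/k^4$, and the square is a
mesh-dependent loss for a discretized PDE. Peng, Sun and Zanetti~\cite{PSZ}
approximate eigenvectors by indicator vectors under a gap assumption. Lee,
Oveis Gharan and Trevisan~\cite{LOT} treat the complementary problem of finding
many disjointly supported functions of small energy. There, too, a factor
$\ln k$ occurs for general graphs and disappears for planar ones.

Our proof has two parts. The first is a clustering estimate for vector-valued
functions, which extends the scalar estimate of~\cite{KLLOT}. In the planar case
it uses the random partitions of Klein, Plotkin and Rao~\cite{KPR}, as
does~\cite{LOT}. The second part passes from this estimate, which controls a
trace, to a bound in operator norm, without any further loss in $k$. It relies
on the barrier method of Batson, Spielman and Srivastava~\cite{BSS}.

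The article is organized as follows. Section~\ref{sec:pde} describes the
discretization and the deflated spectrum. The two parts of the proof occupy
Sections~\ref{sec:cluster} and~\ref{sec:barrier}. In Section~\ref{sec:qual} we
count the small eigenvalues and show that the logarithm is needed in three
dimensions. Section~\ref{sec:impl} gives the consequences for conjugate
gradient and two-grid iterations.

\section{The PDE, the finite volume matrix and its deflation}\label{sec:pde}

We consider
\[
-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\]
where $\Omega$ is a square or a cube with a uniform mesh $\cC$ of $N$ cells. The
coefficient takes an arbitrary value $\alpha_p>0$ on the cell $p$. We represent
the boundary by an additional node $0$ and put $\cC_0=\cC\cup\{0\}$. Grid
functions are extended by $u_0=0$. Up to a power of the mesh size, the FV matrix
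$K$ is given by
\begin{equation}\label{energy}
\cE(u):=u^TKu=\sum_{\{p,q\}\subset\cC_0}w_{pq}\,(u_p-u_q)^2 .
\end{equation}
Here $w_{pq}=2\alpha_p\alpha_q/(\alpha_p+\alpha_q)$ if the cells $p$ and $q$
share a face, $w_{p0}$ is $2\alpha_p$ times the number of boundary faces of $p$,
and the other weights vanish.

More generally, a \emph{network matrix} is a positive definite matrix of the
form \eqref{energy} with arbitrary weights $w_{pq}\ge0$. These are the positive
definite, symmetric, weakly diagonally dominant M-matrices. The pairs with
$w_{pq}>0$ are called edges. We call $K$ \emph{planar} if the edges within $\cC$
form a planar graph, as they do for the 5-point scheme.

Let $D=\diag(\mu_p)$ be a positive diagonal matrix. Diagonal scaling corresponds
to $D=\diag K$. Norms and orthogonality of grid functions refer to
$\|u\|^2=\sum_p\mu_pu_p^2$. For vector-valued functions, $\|\cdot\|^2$ and $\cE$
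are summed over the components. The Euclidean norm is $|\cdot|$, and $\preceq$
is the order of quadratic forms. Let
\[
K\varphi_i=\lambda_iD\varphi_i,\qquad 0<\lambda_1\le\dots\le\lambda_N,
\]
with orthonormal $\varphi_i$. The $\lambda_i$ are the eigenvalues of
$D^{-1/2}KD^{-1/2}$.

\subsection{The deflated spectrum}

Let $Z\subset\R^N$ be a subspace and $\Pi$ the orthogonal projection onto it.
Deflation replaces $\cE(u)$ by the form $\min_{z\in Z}\cE(u-z)$, whose kernel is
$Z$. Its smallest nonzero eigenvalue with respect to $D$ is
\begin{equation}\label{deflated}
\lambda(Z)=\min_{0\ne u\perp Z}\ \min_{z\in Z}\frac{\cE(u-z)}{\|u\|^2}
=\min_{u\notin Z}\frac{\cE(u)}{\|u-\Pi u\|^2}.
\end{equation}
We put $\lambda(\R^N)=\infty$. If $\dim Z=k<N$, then some nonzero combination of
$\varphi_1,\dots,\varphi_{k+1}$ is orthogonal to $Z$. Hence
\begin{equation}\label{optimal}
\lambda(Z)\le\lambda_{k+1},
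\end{equation}
with equality for the span of $\varphi_1,\dots,\varphi_k$.

A \emph{subdomain system} $\cP$ is a family of disjoint nonempty subsets of
$\cC$. The subsets need not be connected and need not cover $\cC$. We write
$\lambda(\cP)$ for $\lambda(Z)$ when $Z$ is spanned by their indicator vectors.

\subsection{The binary regime}

Suppose that $\alpha$ takes only the values $1$ and $m>1$. The islands are the
face-connected components of the set of cells where $\alpha=m$. The following
elementary form of the classical picture will be used in
Section~\ref{sec:qual}.

\begin{lemma}\label{lem:binary}
Let $K$ be the FV matrix in the binary regime and $D=\diag K$. Mark one cell in
each island. Given $u$, let $\hat u$ be equal on each island to the value of $u$
at the marked cell, and zero elsewhere. Then
$(u_p-\hat u_p)^2\le N\cE(u)/m$ on the islands, and
\[
\|u-\hat u\|^2\le4dN^2\,\cE(u).
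\]
\end{lemma}

\begin{proof}
A cell of an island is joined to the marked cell by at most $N$ edges of weight
$m$. Every cell is joined to $0$ by at most $N$ edges of weight at least $1$. The
Cauchy--Schwarz inequality gives the first claim, as well as
$u_p^2\le N\cE(u)$. The second claim follows because $\mu_p\le4dm$ on the
islands and $\mu_p\le4d$ elsewhere.
\end{proof}

Thus deflation of $s$ islands gives a bound that is independent of $m$. This
bound bears no relation to the optimal value $\lambda_{s+1}$, and it says
nothing about other values of $k$.

\section{Clustering analysis of vector-valued grid functions}\label{sec:cluster}

In this section and the next, $K$ is any network matrix, $D$ is any positive
diagonal matrix, and $1\le k<N$. We put $\sigma=\lambda_{k+1}$ and denote by $Q$
the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_k$. Then
\begin{equation}\label{tail}
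\|u-Qu\|^2\le\cE(u)/\sigma,\qquad \cE(Qu)\le\cE(u).
\end{equation}
We set
\begin{equation}\label{defL}
L=L_0\ \text{ if $K$ is planar},\qquad L=2\ln(2k)\ \text{ otherwise},
\end{equation}
where $L_0\ge1$ is the absolute constant obtained in the next proof.

\subsection{Preliminaries on localized unit vectors}

For unit vectors $\xi,\eta$ and real numbers $a,b$ we have
\begin{equation}\label{polar}
|a\xi-b\eta|^2=(a-b)^2+ab\,|\xi-\eta|^2 .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $F$ be a vector-valued grid function. There is a pseudometric $\rho$ on
$\cC_0$ with the following properties.
\begin{itemize}
\item[(i)] $\rho(p,q)\ge|F_p-F_q|$, with equality if $\{p,q\}$ is an edge.
\item[(ii)] For each $\Delta>0$ there are unit vectors $\psi_p$, $p\in\cC_0$, in
a Euclidean space such that $|\psi_p-\psi_q|^2\le L\rho(p,q)^2/\Delta^2$ for all
$p,q$, and $|\psi_p\cdot\psi_q|\le1/(2k)$ whenever $\rho(p,q)>\Delta$.
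\end{itemize}
\end{lemma}

\begin{proof}
\emph{Case 1: $K$ is not planar.} Take $\rho(p,q)=|F_p-F_q|$. The Gaussian matrix
with entries $\exp(-\ln(2k)\rho(p,q)^2/\Delta^2)$ is positive semidefinite and
has unit diagonal. It is therefore the Gram matrix of unit vectors $\psi_p$.
Property (ii) follows from $1-e^{-x}\le x$.

\emph{Case 2: $K$ is planar.} The graph on $\cC_0$ is connected, because $K$ is
positive definite. Give each edge the length $|F_p-F_q|$ and let $\rho$ be the
shortest-path distance. The triangle inequality gives (i). The graph is planar
apart from one node, so it excludes the complete graph on six nodes as a minor.

We use the following theorem of~\cite{KPR,FT}; see also
\cite[Section~2]{LOT}. There is an absolute constant $C_0\ge1$ such that, for
every such graph with nonnegative edge lengths and every $\Delta>0$, there is a
random partition of the nodes into parts of $\rho$-diameter at most $\Delta$ with
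the following property. For each node $p$, the ball of radius $\Delta/C_0$ about
$p$ lies in the part $P(p)$ containing $p$ with probability at least $1/2$.

Let
\[
\xi_p=\min\{1,\ C_0\,\rho(p,\cC_0\setminus P(p))/\Delta\}\;e_{P(p)},
\]
where the $e_P$ are orthonormal vectors indexed by the parts and the distance to
the empty set is infinite. We measure these random vectors in the mean square
norm. Then $1/2\le|\xi_p|^2\le1$, and $\xi_p\cdot\xi_q=0$ if $\rho(p,q)>\Delta$.
Treating the outcomes $P(p)=P(q)$ and $P(p)\ne P(q)$ separately, we find
$|\xi_p-\xi_q|^2\le2C_0^2\rho(p,q)^2/\Delta^2$. By \eqref{polar}, the vectors
$\psi_p=\xi_p/|\xi_p|$ satisfy (ii) with $L_0=4C_0^2$.
\end{proof}

\subsection{The clustering estimate}

\begin{lemma}\label{lem:cluster}
There is an absolute constant $C_1\ge1$ such that the following holds with
$\Lambda=C_1L/\sigma$. For every vector-valued grid function $F$ there is a set
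$S\subset\cC_0$ with $0\in S$, $|S|\le800k$ and
\[
\sum_{p\in\cC}\mu_p\min_{c\in S}|F_p-F_c|^2\le\Lambda\,\cE(F).
\]
\end{lemma}

\begin{proof}
We may assume $F\ne0$. Take $\rho$ from Lemma~\ref{lem:kernel} and put
\[
\cost(S)=\sum_p\mu_p\,\rho(p,S)^2,\qquad\theta=\frac{1224\,L\,\cE(F)}{k\sigma}.
\]
Starting from $S=\cC_0$, perform the following moves for as long as possible:
insert a cell if this lowers the cost by more than $\theta$, or delete a cell
$c\ne0$ if this raises the cost by less than $\theta/2$. Each move lowers
$\cost(S)+\frac34\theta(|S|-1)$ by at least $\theta/4$. Hence there are at most
$3N$ moves. Let $S$ be the final set and $\delta_p=\rho(p,S)$. Since no insertion
is possible,
\begin{equation}\label{noinsert}
\sum_q\mu_q\big(\delta_q^2-\rho(p,q)^2\big)_+\le\theta\qquad\text{for all }p\in\cC.
\end{equation}

\emph{Step 1: an auxiliary function.} For $j\in\mathbb Z$ let
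$h_j(t)=\big(\min\{t-2^{j-1},\,2^{j+1}-t\}\big)_+$. These functions are
1-Lipschitz and satisfy $h_j\le2^j$. At each $t\ge0$, at most two of them are
nonzero, and the largest is at least $t/3$. Let $\psi^j_p$ be the vectors of
Lemma~\ref{lem:kernel} for $\Delta=2^{j-2}$, and define
\[
\Phi_p=\big(h_j(\delta_p)\,\psi^j_p\big)_{j\in\mathbb Z}.
\]
Only finitely many blocks are nonzero, and $\Phi_0=0$. By \eqref{polar}, each
block contributes at most $(1+16L)\rho(p,q)^2$ to $|\Phi_p-\Phi_q|^2$, and at
most four blocks contribute. With Lemma~\ref{lem:kernel}(i), we obtain
\begin{equation}\label{Phi}
\cE(\Phi)\le68L\,\cE(F),\qquad\cost(S)\le9\|\Phi\|^2.
\end{equation}

\emph{Step 2: upper bound for the cost.} Put
\[
n(p,q)=\sum_{j:\ \rho(p,q)\le2^{j-2}}h_j(\delta_p)h_j(\delta_q).
\]
Then $|\Phi_p\cdot\Phi_q|\le n(p,q)+|\Phi_p||\Phi_q|/(2k)$. A nonzero term of
$n(p,q)$ has $\delta_q>2^{j-1}$, so it is at most
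$4^j\le\frac{16}3(\delta_q^2-\rho(p,q)^2)$. There are at most two such terms.
Thus \eqref{noinsert} gives $\sum_q\mu_qn(p,q)\le11\theta$ for every $p$.

Let $\|v\|=1$. We apply $|v_pv_q|\le(v_p^2+v_q^2)/2$ to the symmetric kernel
$n$, and the Cauchy--Schwarz inequality to the remaining term. This yields
\[
\Big|\sum_p\mu_pv_p\Phi_p\Big|^2\le11\theta+\frac{\|\Phi\|^2}{2k}.
\]
Summing over $v=\varphi_1,\dots,\varphi_k$ gives
$\|Q\Phi\|^2\le11k\theta+\|\Phi\|^2/2$. By \eqref{tail} and \eqref{Phi},
\[
\|\Phi\|^2\le22k\theta+136L\,\cE(F)/\sigma,
\qquad\text{and so}\qquad\cost(S)\le199k\theta .
\]
Since $\rho(p,c)\ge|F_p-F_c|$, this is the claimed estimate with
$C_1=199\cdot1224$.

\emph{Step 3: upper bound for $|S|$.} For $c\in S\setminus\{0\}$ let
$g_c(p)=\rho(p,S\setminus\{c\})-\delta_p$. This function is nonnegative and
2-Lipschitz with respect to $\rho$, and $g_c(0)=0$. It is positive only where $c$
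is the unique nearest point of $S$. The supports are therefore disjoint. Each
edge meets at most two of them, so $\sum_c\cE(g_c)\le8\cE(F)$. Since no deletion
is possible,
\[
\frac\theta2\le\sum_p\mu_p\big((\delta_p+g_c(p))^2-\delta_p^2\big)
\le2\|g_c\|^2+\sum_{p:\ g_c(p)>0}\mu_p\delta_p^2 .
\]
By Step 2, the last sum exceeds $\theta/4$ for at most $796k$ cells $c$. The
other cells, say $J$ in number, have $\|g_c\|^2\ge\theta/8$. The corresponding
functions $\bar g_c=g_c/\|g_c\|$ are orthonormal, and hence
\[
J=\sum\|Q\bar g_c\|^2+\sum\|\bar g_c-Q\bar g_c\|^2
\le k+\frac{64\,\cE(F)}{\theta\sigma}\le2k .
\]
Consequently $|S|\le798k+1$.
\end{proof}

\begin{remark}
Apply Lemma~\ref{lem:cluster} to the first $k$ eigenvectors, normalized to unit
energy. It bounds their \emph{average} squared approximation error by $\Lambda$.
The worst linear combination of unit energy may still have squared error
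$k\Lambda$. The next section removes this factor $k$. It also reduces the number
of subdomains from $800k$ to $\lceil(1+\eps)k\rceil$.
\end{remark}

\section{Barrier analysis and construction of the subdomains}\label{sec:barrier}

\subsection{Preliminaries on traces of inverses}

The matrices in this subsection are symmetric and of order $k$. The following
estimates are those of~\cite{BSS}, in the form for updates of arbitrary rank
used in~\cite{CHS}. We include the short proof.

\begin{lemma}\label{lem:barrier}
Let $B\succ0$, $Y\succeq0$ and $t>0$. Put $y_i=\tr(B^{-i}Y)$ for $i=1,2$.
\begin{itemize}
\item[(i)] If $y_2/t+y_1\le1$, then $B-Y\succ0$ and
$\tr(B-Y)^{-1}\le\tr B^{-1}+t$.
\item[(ii)] If $y_2/t-y_1\ge1$, then $\tr(B+Y)^{-1}\le\tr B^{-1}-t$.
\item[(iii)] Let $B_0\succ0$ with $\tr B_0^{-1}\le\gamma$. There is $H\succ0$
with $\tr H\le2\gamma$ such that, for every $Y\succeq0$ with $\tr(HY)\le1$, the
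matrix $B_1=B_0+\gamma^{-1}I-Y$ satisfies $B_1\succ0$ and
$\tr B_1^{-1}\le\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $W=Y^{1/2}B^{-1}Y^{1/2}$ satisfies $0\preceq W\preceq y_1I$. In (i) we
have $y_1<1$, so $B-Y\succ0$. The Sherman--Morrison--Woodbury formula gives
\[
\tr(B\mp Y)^{-1}=\tr B^{-1}\pm\tr\big((I\mp W)^{-1}Y^{1/2}B^{-2}Y^{1/2}\big).
\]
The last trace is at most $y_2/(1-y_1)\le t$ in (i), and at least
$y_2/(1+y_1)\ge t$ in (ii).

For (iii), take $B=B_0+\gamma^{-1}I$, $t=\tr B_0^{-1}-\tr B^{-1}$ and
$H=B^{-2}/t+B^{-1}$. Then $t\ge\gamma^{-1}\tr B^{-2}$, so $\tr H\le2\gamma$. The
rest follows from (i).
\end{proof}

We associate with each cell the vectors
$f_p=(\varphi_i(p))_{i\le k}$ and $F_p=(\lambda_i^{-1/2}\varphi_i(p))_{i\le k}$,
with $F_0=0$. For $p\in\cC$ and $c\in\cC_0$ we define
\[
X_p=\mu_pf_pf_p^T,\qquad M_{p,c}=\mu_p(F_p-F_c)(F_p-F_c)^T .
\]
For every $H\succeq0$,
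\begin{equation}\label{ident}
\sum_pX_p=I,\qquad\cE(H^{1/2}F)=\tr H,\qquad
\tr(HM_{p,c})=\mu_p|H^{1/2}(F_p-F_c)|^2 .
\end{equation}
Our aim is a map $a:\cC\to\cC_0$ that takes few values and for which
$\sum_pM_{p,a(p)}$ has small norm. From now on $0<\eps\le1$.

\subsection{Selection of representative cells}

We first find one set of cells that works for all $H$ simultaneously. As
in~\cite{BDM}, the upper and lower barriers act on different families of
matrices.

\begin{lemma}\label{lem:select}
There is a set $S_*\subset\cC_0$, consisting of $0$ and at most
$r=\lceil(1+\eps/2)k\rceil$ cells, such that
\[
\sum_p\min_{c\in S_*}\tr(HM_{p,c})\le\Lambda_*\tr H\qquad\text{for all }H\succeq0 .
\]
Here $\Lambda_*=C_2\eps^{-3}\Lambda$ with an absolute constant $C_2\ge1$.
\end{lemma}

\begin{proof}
Let $\gamma=\eps/32$ and $\kappa=1-4\gamma$. Note that $r\le2k$. We choose
successively sets $A_j\subset\cC$, nodes $c_j\in\cC_0$ and weights $s_j>0$ for
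$j=1,\dots,r$. After $i$ choices, put
\[
V_p=\sum_{j\le i:\ p\in A_j}s_j,\qquad G=\sum_pV_pX_p,\qquad
M=\sum_{j\le i}s_j\sum_{p\in A_j}M_{p,c_j},
\]
and
\[
B_+=\frac{k+i}\gamma\,I-\frac{G+\Lambda^{-1}M}2,\qquad
B_-=G-\Big(i-\frac k\kappa\Big)I .
\]
We maintain the conditions
\begin{equation}\label{invariant}
B_+\succ0,\quad\tr B_+^{-1}\le\gamma,\qquad B_-\succ0,\quad\tr B_-^{-1}\le\kappa ,
\end{equation}
which hold for $i=0$. For $i\le r$ they imply
\begin{equation}\label{GM}
G\preceq(6k/\gamma)\,I,\qquad M\preceq(6k\Lambda/\gamma)\,I .
\end{equation}

\emph{Step 1: the candidates.} Let $i<r$. Call a cell \emph{saturated} if
$V_p\ge6k/\gamma^2$. By \eqref{GM}, the sum of $X_p$ over the saturated cells is
at most $\gamma I$. Take $H$ from Lemma~\ref{lem:barrier}(iii) with $B_0=B_+$, and
take $S$ from Lemma~\ref{lem:cluster} applied to $H^{1/2}F$. Partition the
unsaturated cells into possibly empty sets $A(c)$, $c\in S$, by assigning $p$ to a
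node $c$ that minimizes $\tr(HM_{p,c})$. Define
\[
X(c)=\sum_{p\in A(c)}X_p,\qquad
Y(c)=\frac12\sum_{p\in A(c)}\big(X_p+\Lambda^{-1}M_{p,c}\big),\qquad
\frac1{s(c)}=\tr(HY(c))+\frac\gamma{800k}.
\]
By \eqref{ident} and Lemma~\ref{lem:cluster},
\begin{equation}\label{sums}
(1-\gamma)I\preceq\sum_cX(c)\preceq I,\qquad
\sum_c\frac1{s(c)}\le\tr H+\gamma\le3\gamma .
\end{equation}

\emph{Step 2: the choice.} The eigenvalues of $B_-$ are at least $1/\kappa>1$.
Hence $B=B_--I$ is positive definite, with eigenvalues $b_1,\dots,b_k$, say. Put
\[
t=\tr B^{-1}-\tr B_-^{-1}=\sum_l\frac1{b_l(b_l+1)} .
\]
The Cauchy--Schwarz inequality gives
\[
t^2\le\sum_l\frac1{b_l+1}\ \sum_l\frac1{b_l^2(b_l+1)}\le\kappa\,(\tr B^{-2}-t).
\]
Thus $\tr B^{-2}/t\ge1+t/\kappa$. Also $\tr B^{-1}\le\kappa+t$. Using
\eqref{sums} and $1-\gamma\ge\kappa$, we get
\[
\sum_c\Big(\frac{\tr(B^{-2}X(c))}t-\tr(B^{-1}X(c))\Big)
\ge(1-\gamma)\Big(1+\frac t\kappa\Big)-\kappa-t\ge3\gamma .
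\]
By \eqref{sums} again, the term in parentheses on the left is at least $1/s(c)$
for some $c$. We choose $(A_{i+1},c_{i+1},s_{i+1})=(A(c),c,s(c))$. The new
matrices are
\[
B_++\gamma^{-1}I-s(c)Y(c)\qquad\text{and}\qquad B+s(c)X(c).
\]
They satisfy \eqref{invariant} by parts (iii) and (ii) of
Lemma~\ref{lem:barrier}, respectively.

\emph{Step 3: the estimate.} Let $i=r$ and $S_*=\{0,c_1,\dots,c_r\}$. We have
$1/\kappa\le1+\eps/4$. Moreover, $V_p$ grows only while $p$ is unsaturated, and
then by at most $800k/\gamma$ at a time. Hence
\begin{equation}\label{GV}
G\succeq\frac{\eps k}4\,I,\qquad
\max_pV_p\le\frac{6k}{\gamma^2}+\frac{800k}\gamma\le\frac{32000\,k}{\eps^2}.
\end{equation}
Now let $H\succeq0$ be arbitrary and put
$g_p=\min_{c\in S_*}|H^{1/2}(F_p-F_c)|$. The quantity to be bounded is
$\|g\|^2$. We have $g_0=0$ and $|g_p-g_q|\le|H^{1/2}(F_p-F_q)|$. Therefore
$\cE(g)\le\tr H$, and \eqref{tail} gives $\|g-Qg\|^2\le\tr H/\sigma$. By
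\eqref{GM},
\[
\sum_p\mu_pV_pg_p^2\le\tr(HM)\le\frac{192k\Lambda}\eps\tr H .
\]
It follows from \eqref{GV} that
\[
\frac{\eps k}4\|Qg\|^2\le\sum_p\mu_pV_p(Qg)_p^2
\le2\sum_p\mu_pV_pg_p^2+2\max_pV_p\,\|g-Qg\|^2
\le\Big(\frac{384k\Lambda}\eps+\frac{64000\,k}{\eps^2\sigma}\Big)\tr H .
\]
Since $1/\sigma\le\Lambda$, the bounds for $\|Qg\|^2$ and $\|g-Qg\|^2$ prove the
lemma.
\end{proof}

\subsection{Assignment of the cells}

The nearest representative of a cell still depends on $H$. We remove this
dependence by first splitting each cell among several representatives and then
rounding. Rounding of this kind is also provided by the theorem of Marcus,
Spielman and Srivastava~\cite{MSS}. Because we may leave some cells as
singletons, an elementary and constructive argument suffices.

\begin{lemma}\label{lem:assign}
There is a map $a:\cC\to\cC_0$ with at most $\lceil(1+\eps)k\rceil$ nonzero
values such that
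\[
\sum_pM_{p,a(p)}\preceq\frac{52\Lambda_*}\eps\,I .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a fractional assignment.} We apply Lemma~\ref{lem:barrier}(iii)
$k$ times with $\gamma=1/2$, starting from $B_0=2kI$. In the $j$th application we
have $\tr H\le1$. Hence Lemma~\ref{lem:select} gives a map $a_j:\cC\to S_*$ for
which $Y=\Lambda_*^{-1}\sum_pM_{p,a_j(p)}$ satisfies $\tr(HY)\le1$. At the end,
the sum of these $k$ matrices $Y$ is at most $4kI$. In other words, with
\[
Y_{p,j}=\frac{M_{p,a_j(p)}}{4\Lambda_*},\qquad
\bar Y_p=\frac1k\sum_{j=1}^kY_{p,j},
\]
we have $\sum_p\bar Y_p\preceq I$.

\emph{Step 2: rounding.} Let $n_0=\eps k/2$. We decide the cells one at a time,
by choosing an index $j(p)$. Let $R$ be the sum of $Y_{p,j(p)}$ over the decided
cells and of $\bar Y_p$ over the undecided ones. We maintain a number $\omega$
with
\begin{equation}\label{invariant2}
\omega I-R\succ0,\qquad\tr(\omega I-R)^{-1}\le n_0/4 .
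\end{equation}
Initially no cell is decided, and $\omega=1+8/\eps$ is admissible.

Suppose that $n\ge n_0$ cells are undecided. Put $\delta=2n_0/n^2$ and
$B=(\omega+\delta)I-R$. Then
\begin{equation}\label{shift}
\tr B^{-1}\le n_0/4-\delta\tr B^{-2}.
\end{equation}
Over the undecided cells, the numbers
$\sum_{i=1,2}\tr(B^{-i}\bar Y_p)/\tr B^{-i}$ add up to at most $2$. So there is an
undecided $p$ for which $y_i=\tr(B^{-i}\bar Y_p)$ satisfy
\[
y_1\le\frac2n\tr B^{-1}\le\frac{n_0}{2n}\le\frac12,\qquad y_2\le\frac2n\tr B^{-2}.
\]
We decide this cell and replace $\omega$ by $\omega+\delta$. If $\bar Y_p=0$, any
index preserves \eqref{invariant2}. Otherwise let $B'=B+\bar Y_p$ and
$y'=\tr(B'^{-2}\bar Y_p)>0$. The function $s\mapsto\tr(B+s\bar Y_p)^{-1}$ is
convex on $[0,1]$, with derivatives $-y_2$ at $0$ and $-y'$ at $1$. Therefore
\[
y'\le\tr B^{-1}-\tr B'^{-1}\le y_2 .
\]
Put $t=y'/(1-y_1)$. Since $\tr(B'^{-1}\bar Y_p)\le y_1$, the mean over $j$ of
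\[
\tr(B'^{-2}Y_{p,j})/t+\tr(B'^{-1}Y_{p,j})
\]
is at most $1$. Choose $j=j(p)$ for which this expression is at most $1$. By
Lemma~\ref{lem:barrier}(i), $B'-Y_{p,j}\succ0$ and
\[
\tr(B'-Y_{p,j})^{-1}\le\tr B^{-1}-y'+t\le\tr B^{-1}+2y_1y_2
\le\tr B^{-1}+\delta\tr B^{-2}.
\]
In view of \eqref{shift}, condition \eqref{invariant2} is preserved.

\emph{Step 3: conclusion.} We stop when the number $n$ of undecided cells is less
than $n_0$. The total increase of $\omega$ is at most
$2n_0\sum_{l\ge\lceil n_0\rceil}l^{-2}\le4$. Hence $R\preceq(13/\eps)I$. Put
$a(p)=a_{j(p)}(p)$ for the decided cells and $a(p)=p$ for the others. As
$M_{p,p}=0$, the claimed matrix inequality follows. The number of nonzero values
of $a$ is at most
\[
r+n=\lceil(1+\eps/2)k+n\rceil\le\lceil(1+\eps)k\rceil . \qedhere
\]
\end{proof}

\subsection{The main result on subdomain deflation}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $K$ be a
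network matrix of order $N$, let $D$ be a positive diagonal matrix, and let
$1\le k<N$ and $0<\eps\le1$. Then there is a subdomain system $\cP$ with
$|\cP|\le\lceil(1+\eps)k\rceil$ such that
\[
\lambda(\cP)\ge\frac{c\,\eps^4}{\ln(2k)}\,\lambda_{k+1}.
\]
If $K$ is planar, then $\cP$ can be chosen such that
$\lambda(\cP)\ge c\,\eps^4\lambda_{k+1}$. In particular, \eqref{intro} holds for
the FV matrix of every positive coefficient $\alpha$.
\end{theorem}

\begin{proof}
Take $a$ from Lemma~\ref{lem:assign}, and let $\cP$ consist of the nonempty
preimages under $a$ of the nodes other than $0$. Given $u$, put $v=Qu$. There is
$\xi\in\R^k$ with $v_p=\xi\cdot F_p$ and $|\xi|^2=\cE(v)$. The function
$z_p=v_{a(p)}$ is constant on each subdomain and vanishes on the cells that are
not covered. Moreover,
\[
\|v-z\|^2=\xi^T\Big(\sum_pM_{p,a(p)}\Big)\xi\le\frac{52\Lambda_*}\eps\,\cE(v).
\]
By \eqref{tail},
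\[
\|u-\Pi u\|^2\le2\|u-v\|^2+2\|v-z\|^2
\le\frac{106\,C_1C_2\,L}{\eps^4\sigma}\,\cE(u).
\]
The theorem follows from \eqref{deflated} and \eqref{defL}.
\end{proof}

\begin{remark}
The result carries over to linear finite elements on shape-regular simplicial
meshes with elementwise constant $\alpha$. The energy on an element $T$ of
diameter $h_T$ is equivalent to $\alpha_Th_T^{d-2}$ times the sum of the squared
differences along its edges; compare~\cite{BHV}. The stiffness matrix is thus
spectrally equivalent to a network matrix, which is planar if $d=2$. For fixed
$D$, this changes $\lambda_{k+1}$ and $\lambda(\cP)$ by bounded factors. So
\eqref{intro} holds with a constant that depends only on the shape regularity.
\end{remark}

\section{Qualitative nature of the small eigenvalues and the role of the
dimension}\label{sec:qual}

\subsection{Counting the small eigenvalues}

For $\tau>0$, let $\nu(\tau)$ be the number of eigenvalues below $\tau$. Let
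$\iota(\tau)$ be the least size of a subdomain system with
$\lambda(\cP)\ge\tau$. By \eqref{deflated}, this is the least number of regions
needed to describe every function of low energy as nearly piecewise constant. We
regard it as the number of islands that the medium has at the threshold $\tau$.

\begin{corollary}\label{cor:count}
Let $K$ be the FV matrix of any positive coefficient and $D=\diag K$. There are
absolute constants $c,C>0$ such that, for all $\tau>0$ and $0<\eps\le1$,
\[
\nu(\tau)\le\iota(\tau),\qquad
\iota\Big(\frac{c\,\eps^4\,\tau}{\ln(2+\nu(\tau))}\Big)\le\lceil(1+\eps)\nu(\tau)\rceil .
\]
If $d=2$, then
$\nu(\tau)\le\iota(\tau)\le\lceil(1+\eps)\,\nu(C\eps^{-4}\tau)\rceil$.
\end{corollary}

\begin{proof}
The lower bound is \eqref{optimal}. For the upper bounds, apply
Theorem~\ref{thm:main} with $k=\nu(\tau)$ and $k=\nu(C\eps^{-4}\tau)$,
respectively. If $k=0$, take the empty system. If $k=N$, take all singletons.
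\end{proof}

The constancy of the solution on the islands also has a counterpart at finite
contrast. For the system of Theorem~\ref{thm:main}, formula \eqref{deflated}
gives
\[
\|u-\Pi u\|^2\le\frac{CL}{\eps^4}\,\frac{\cE(u)}{\lambda_{k+1}}\quad\text{for all }u,
\qquad\text{in particular}\qquad
\|\varphi_i-\Pi\varphi_i\|^2\le\frac{CL}{\eps^4}\,\frac{\lambda_i}{\lambda_{k+1}} .
\]

\subsection{Necessity of the logarithm in three dimensions}

We build a medium whose islands interact like the vertices of a hypercube.
Hypercubes also furnish the extremal examples in~\cite{LOT}.

\begin{theorem}\label{thm:lower}
For every $\beta\ge1$ there is a constant $C_\beta$ with the following property.
For every $k\ge2$ there are a uniform mesh of the cube with $N>k$ cells and a set
of cells $\Omega_H$ such that, for all $m\ge N^2$, the FV matrix with $\alpha=m$
on $\Omega_H$ and $\alpha=1$ elsewhere satisfies, with $D=\diag K$,
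\[
\lambda(\cP)\le\frac{C_\beta}{\ln k}\,\lambda_{k+1}
\qquad\text{for every subdomain system with }|\cP|\le k^\beta .
\]
\end{theorem}

\begin{proof}
Fix an integer $b\ge1$ with $b/8\ge\beta\ln(6b)+2$. Let $j\ge1$ be the integer
with $(6b)^{j-1}\le k<(6b)^j$, and put $r=bj$. Then
\begin{equation}\label{params}
\sum_{i<j}\binom ri\le k,\qquad k^\beta+1\le\tfrac12\exp(r/8),\qquad
j>\frac{\ln k}{\ln(6b)} .
\end{equation}
For $j\ge2$, the first inequality follows from the standard bound
$(3r/(j-1))^{j-1}$ for the sum.

\emph{Step 1: the medium.} Number the vertices $v\in\{-1,1\}^r$ of the hypercube
by $n(v)\in\{1,\dots,2^r\}$, and its edges by $e=0,\dots,r2^{r-1}-1$. Let
$\pi(v)=v_1\cdots v_r$. The two ends of an edge have opposite values of $\pi$. Let
$\ell>2^{r+1}$ be a perfect square, sufficiently large in terms of $r$. We index
the cells by integer triples and put
\[
\Gamma_e=\{(x_1,x_2):\ 2e\ell<x_1\le(2e+1)\ell,\ \ 0<x_2\le\ell\}.
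\]
The set $I_v$ consists of
\begin{itemize}
\item the \emph{plates} $\Gamma_e\times\{\pi(v)\}$, for the $r$ edges $e$ at $v$;
\item the \emph{bar} $\{(x_1,\,2n(v),\,3\pi(v)):\ 0<x_1\le r2^r\ell\}$;
\item the \emph{connectors} $(2e\ell+1,\,2n(v),\,2\pi(v))$, for the edges $e$ at $v$.
\end{itemize}
Each $I_v$ is face-connected, and different sets $I_v$ have no common cell or
face. They are therefore the islands of $\Omega_H=\bigcup_vI_v$. For large $\ell$
we have $r\ell^2\le|I_v|\le2r\ell^2$. The two plates of an edge $e$ face each
other across the \emph{gap} $\Gamma_e\times\{0\}$. The domain is a cube that
contains $\Omega_H$ with a margin of at least $2\ell$ cells. On the islands,
$m\le\mu_p\le12m$.

\emph{Step 2: lower bound for $\lambda_{k+1}$.} Given $u$, let $z_v$ be the value
on $I_v$ of the function $\hat u$ of Lemma~\ref{lem:binary}. Consider a gap cell
lying between $p\in I_v$ and $q\in I_{v'}$. Its faces with $p$ and $q$ contribute
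at least $(u_p-u_q)^2/2$ to $\cE(u)$. By Lemma~\ref{lem:binary},
\[
(z_v-z_{v'})^2\le3(u_p-u_q)^2+6N\cE(u)/m .
\]
We sum over the gap cells, of which there are at most $N$, and use $m\ge N^2$.
This gives
\[
\ell^2\sum_{\text{edges }vv'}(z_v-z_{v'})^2\le12\,\cE(u).
\]
The monomials $v\mapsto\prod_{i\in T}v_i$ form an orthogonal eigenbasis of the
hypercube Laplacian, with eigenvalues $2|T|$. Suppose that $z$ is orthogonal to
all monomials with $|T|<j$. By \eqref{params}, this amounts to at most $k$ linear
conditions on $u$. Then $|z|^2\le6\cE(u)/(j\ell^2)$, and Lemma~\ref{lem:binary}
gives
\[
\|u\|^2\le2\|\hat u\|^2+24N^2\cE(u)\le48mr\ell^2|z|^2+24m\,\cE(u)
\le312\,\frac{mr}j\,\cE(u).
\]
By the Courant--Fischer theorem,
\begin{equation}\label{eiglower}
\lambda_{k+1}\ge\frac j{312\,mr}.
\end{equation}

\emph{Step 3: a test function.} We define $U:\cC\to\R^r$ as follows. On $I_v$ let
$U=v$. In the gap of the edge $vv'$ let $U=(v+v')/2$. If $v$ is an end of $e$ and
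$2\le t\le\sqrt\ell$, let $U=(1-(t-1)/\sqrt\ell)\,v$ on those cells of
$\Gamma_e\times\{t\pi(v)\}$ that lie outside $\Omega_H$. Elsewhere let $U=0$.

Faces inside an island carry no jump of $U$, and all other faces have weight at
most $2$. For each gap cell, the two faces with the plates contribute at most
$|v-v'|^2=4$ to $\cE(U)$. The faces on the lateral boundaries of the columns over
the $\Gamma_e$, and the faces of the bars and connectors, contribute
$\cO(\ell^{3/2})$, since only $\cO(\ell^{3/2})$ of them carry a jump. The
remaining jumps have size $\cO(\ell^{-1/2})$ and occur on $\cO(\ell^{5/2})$ faces.
The implied constants depend only on $r$. Hence, for large $\ell$ and all $m$,
\[
\cE(U)\le4\ell^2\,r2^{r-1}+\cO(\ell^{3/2})\le3r2^r\ell^2 .
\]

\emph{Step 4: upper bound for $\lambda(\cP)$.} Let $|\cP|\le k^\beta$. The
function $\Pi U$ takes at most $k^\beta+1$ values in $\R^r$. Two vertices in a
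common ball of radius $\sqrt r/2$ differ in at most $r/4$ coordinates. By
Hoeffding's inequality, such a ball contains at most $2^r\exp(-r/8)$ vertices.
By \eqref{params}, at least half of the vertices are therefore farther than
$\sqrt r/2$ from every value of $\Pi U$. It follows that
\[
\|U-\Pi U\|^2\ge2^{r-1}\cdot mr\ell^2\cdot\frac r4 .
\]
Applying \eqref{deflated} to the components of $U$ and summing, we obtain
\[
\lambda(\cP)\le\frac{\cE(U)}{\|U-\Pi U\|^2}\le\frac{24}{mr}.
\]
Together with \eqref{eiglower} and \eqref{params}, this proves the theorem with
$C_\beta=24\cdot312\ln(6b)$.
\end{proof}

\section{Implementation aspects and the related two-grid method}\label{sec:impl}

The construction in Theorem~\ref{thm:main} is deterministic. It consists of at
most $2k$ runs of the local search in Lemma~\ref{lem:cluster}, each with at most
$3N$ moves, followed by $k$ nearest-representative assignments and at most $N$
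rounding steps. The random partitions and the function $\Phi$ occur only in the
analysis. Given the first $k+1$ eigenpairs, the number of exact arithmetic
operations, comparisons and square roots is thus bounded by a polynomial in $N$
that does not depend on the coefficient.

\begin{corollary}\label{cor:iter}
Let $K$ be the FV matrix of any positive coefficient, let $D=\diag K$, and let
$\cP$ be the system of Theorem~\ref{thm:main}. Denote the lower bound in
\eqref{intro} by $\lambda_*$. The following statements hold in exact arithmetic.
\begin{itemize}
\item[(i)] The diagonally scaled conjugate gradient method deflated by $\cP$
reduces the energy norm of the error in $i$ steps by a factor of at most
$2\exp(-i\sqrt{2\lambda_*})$. Once the coarse matrix is factorized, each step
takes $\cO(N+k^2)$ operations.
\item[(ii)] The Galerkin two-grid method with aggregates $\cP$, and with one
Jacobi pre- and post-smoothing step damped by $1/2$, has contraction number at
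most $1-\lambda_*/2$ in the energy norm. With the same smoother, every
prolongation with $k$ columns gives a contraction number of at least
$1-\lambda_{k+1}$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $K\preceq2D$, the nonzero deflated spectrum lies in $[\lambda_*,2]$. The
Chebyshev bound gives the error estimate in (i). The operation count holds
because the indicator vectors have disjoint supports.

For (ii), we use the two-grid identity of~\cite{FVZ}. For a proper coarse space
$Z$ and the smoother matrix $2D$, it states that the contraction number is
$1-1/\mathcal K$, where
\[
\mathcal K=\max_{u\ne0}\ \min_{z\in Z}\frac{(u-z)^T\widetilde D(u-z)}{\cE(u)},
\qquad\widetilde D=4D(4D-K)^{-1}D .
\]
As $D\preceq\widetilde D\preceq2D$, we have
$\lambda(Z)/2\le1/\mathcal K\le\lambda(Z)$. The claims follow from
\eqref{intro} and \eqref{optimal}. If $\cP$ consists of all singletons, both
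methods are exact.
\end{proof}

Deflation of $k$ dense eigenvectors gives the bound in (i) with $\lambda_{k+1}$ in
place of $\lambda_*$, at a cost of order $kN$ per step. For fixed $\eps$,
indicator vectors thus achieve the same iteration bound up to a constant factor
in two dimensions, and up to a factor of order $\sqrt{\ln(2k)}$ in three.

\begin{remark}
Our results determine what subdomain deflation can achieve. They do not provide
a cheap setup phase, since the construction starts from eigenvectors, and they
do not improve the nearly linear complexity known for a single solve~\cite{ST}.
The constants are large, and we have not tried to optimize them or the power of
$\eps$. We do not know whether the subdomains can always be chosen connected.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AGKS} B. Aksoylu, I.G. Graham, H. Klie, R. Scheichl, Towards a rigorously justified algebraic preconditioner for high-contrast diffusion problems. Comput. Vis. Sci. 11 (2008), 319--331.

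\bibitem{AY} B. Aksoylu, Z. Yeter, Robust multigrid preconditioners for cell-centered finite volume discretization of the high-contrast diffusion equation. arXiv:0904.1885 (2009).

\bibitem{BSS} J. Batson, D.A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers. SIAM J. Comput. 41 (2012), 1704--1721.

\bibitem{BHV} E.G. Boman, B. Hendrickson, S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners. SIAM J. Numer. Anal. 46 (2008), 3264--3284.

\bibitem{BDM} C. Boutsidis, P. Drineas, M. Magdon-Ismail, Near-optimal column-based matrix reconstruction. SIAM J. Comput. 43 (2014), 687--717.

\bibitem{CHS} M.K. de Carli Silva, N.J.A. Harvey, C.M. Sato, Sparse sums of positive semidefinite matrices. ACM Trans. Algorithms 12 (2016), Article 9.

\bibitem{FT} J. Fakcharoenphol, K. Talwar, An improved decomposition theorem for graphs excluding a fixed minor. Proc. RANDOM-APPROX (2003), 36--46.

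\bibitem{FVZ} R.D. Falgout, P.S. Vassilevski, L.T. Zikatanov, On two-grid convergence estimates. Numer. Linear Algebra Appl. 12 (2005), 471--494.

\bibitem{FV} J. Frank, C. Vuik, On the construction of deflation-based preconditioners. SIAM J. Sci. Comput. 23 (2001), 442--462.

\bibitem{GE} J. Galvis, Y. Efendiev, Domain decomposition preconditioners for multiscale flows in high-contrast media. Multiscale Model. Simul. 8 (2010), 1461--1483.

\bibitem{GH} I.G. Graham, M.J. Hagger, Unstructured additive Schwarz--conjugate gradient method for elliptic problems with highly discontinuous coefficients. SIAM J. Sci. Comput. 20 (1999), 2041--2066.

\bibitem{KPR} P. Klein, S.A. Plotkin, S. Rao, Excluded minors, network decomposition, and multicommodity flow. Proc. STOC (1993), 682--690.

\bibitem{KM} I. Koutis, G.L. Miller, Graph partitioning into isolated, high conductance clusters: theory, computation and applications to preconditioning. Proc. SPAA (2008), 137--145.

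\bibitem{KLLOT} T.C. Kwok, L.C. Lau, Y.T. Lee, S. Oveis Gharan, L. Trevisan, Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. Proc. STOC (2013), 11--20.

\bibitem{LOT} J.R. Lee, S. Oveis Gharan, L. Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM 61 (2014), Article 37.

\bibitem{MSS} A.W. Marcus, D.A. Spielman, N. Srivastava, Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. Ann. of Math. 182 (2015), 327--350.

\bibitem{NN} A. Napov, Y. Notay, An algebraic multigrid method with guaranteed convergence rate. SIAM J. Sci. Comput. 34 (2012), A1079--A1109.

\bibitem{Nic} R.A. Nicolaides, Deflation of conjugate gradients with applications to boundary value problems. SIAM J. Numer. Anal. 24 (1987), 355--365.

\bibitem{OT} S. Oveis Gharan, L. Trevisan, Partitioning into expanders. Proc. SODA (2014), 1256--1266.

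\bibitem{PS} C. Pechstein, R. Scheichl, Weighted Poincar\'e inequalities. IMA J. Numer. Anal. 33 (2013), 652--686.

\bibitem{PSZ} R. Peng, H. Sun, L. Zanetti, Partitioning well-clustered graphs: spectral clustering works! SIAM J. Comput. 46 (2017), 710--743.

\bibitem{SCH} P. Soliman, F. Cumaru, A. Heinlein, Sharpened PCG iteration bound for high-contrast heterogeneous scalar elliptic PDEs. arXiv:2511.12726 (2025).

\bibitem{ST} D.A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl. 35 (2014), 835--885.

\bibitem{GenEO} N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. Numer. Math. 126 (2014), 741--770.

\bibitem{VSM} C. Vuik, A. Segal, J.A. Meijerink, An efficient preconditioned CG method for the solution of a class of layered problems with extreme contrasts in the coefficients. J. Comput. Phys. 152 (1999), 385--403.

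\bibitem{XZ} J. Xu, L. Zikatanov, Algebraic multigrid methods. Acta Numer. 26 (2017), 591--721.

\bibitem{YFCH} C. Ye, S. Fu, E.T. Chung, J. Huang, An efficient multiscale multigrid preconditioner for Darcy flow in high-contrast media. arXiv:2403.19342 (2024).

\end{thebibliography}
\end{document}
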